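# High-Dimensional Expected Shortfall Regression without a Kurtosis Condition: Minimax Rates and a Statistical Query Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-step expected shortfall regression tolerates a rough quantile estimate because the quantile error enters quadratically. Existing error bounds exploit this through a kurtosis condition on the covariates, which fails for saturated interaction models. We study the problem without that condition, at a fixed level, assuming bounded covariates, a restricted eigenvalue, regular conditional densities and light lower tails. Let $p\ge n$ and $\lambda=\sqrt{\log(p)/n}$, and let $s_q$ and $s_e$ be the quantile and expected shortfall sparsities. When $n$ exceeds both sparsities by a polylogarithmic factor and $p$ exceeds their fifth powers, the minimax prediction error is $\sqrt{s_e}\lambda+s_q\lambda^2$, up to a factor $(\log n)^{3/2}$. The upper bound uses a computationally expensive quantile estimator whose $L_4$ error nearly matches the optimal $L_2$ error. For bounded responses, a constrained two-step lasso attains the slower rate $\sqrt{s_e}\lambda+\min(\sqrt{s_e}s_q\lambda^2,\sqrt{s_q}\lambda)$. On a known orthonormal factorial design with $s_e\le s_q$, we prove that this slower rate is optimal among statistical query algorithms making polynomially many queries with tolerance of order $\lambda$.

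## 1 Introduction

The tail of an outcome distribution may change only within a small subgroup defined by several attributes at once. An analyst looking for such a subgroup will enter the attributes and their interactions as covariates. With $d$ balanced, independent binary attributes, the saturated model has $p=2^d$ covariates, which take values $\pm1$ and are orthonormal. For mean regression by the lasso this is a favorable design. We show that for expected shortfall (ES) regression it is among the hardest.

Barendse (2020) estimates an ES regression in two steps, using a score that is orthogonal to the quantile coefficients. He, Tan and Zhou (2023) analyze the method in growing dimension. Zhang, He, Tan and Zhou (2023), hereafter ZHTZ, introduce its lasso version. With $s=\max(s_q,s_e)$, their Corollary 4.1 gives prediction error $\sqrt{s\log(p)/n}$ when $n\gtrsim s^2\log p$ and all linear forms in the covariates have bounded kurtosis. They observe that the quantile error is then of higher order. Later work treats streaming data (Rao et al., 2026; Wang et al., 2026) and other formulations of ES regression (Li, Zhang and He, 2026).

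Kurtosis enters for a general reason. An orthogonal score has a bias that is quadratic in the nuisance error, so its $L_2$ norm is governed by the $L_4$ error of the first step. Moment comparison conditions are the usual way to obtain $L_4$ bounds from $L_2$ bounds (Foster and Syrgkanis, 2023). In the saturated model, however, the indicator of a subgroup of probability $1/m$ can be an $m$-sparse linear form with kurtosis $m$. We ask whether orthogonality still helps in this situation.

In this article we show that the answer depends on computation. The rates below are stated precisely in Section 4. The upper bounds require $n\gtrsim s\log(p)\log^3 n$, and the minimax and query lower bounds require $p\ge s^5$.

1. *Statistically, kurtosis costs at most a logarithmic factor.* The minimax rate is $\sqrt{s_e}\lambda+s_q\lambda^2$ up to $(\log n)^{3/2}$ (Theorems 4.1 and 4.2). The reason is that bounded covariates permit $L_r$ prediction at nearly the $L_2$ rate exactly when $r\le4$ (Proposition 4.2, proved when $n$ exceeds $s_q^2$ by logarithmic factors).

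2. *For statistical query algorithms, it can cost a polynomial factor.* On the factorial design with bounded responses and $s_e\le s_q$, the optimal rate with polynomially many queries is $\sqrt{s_e}\lambda+\min(\sqrt{s_e}s_q\lambda^2,\sqrt{s_q}\lambda)$ (Theorem 4.4). A constrained two-step lasso attains this rate (Theorem 4.3). An explicit example shows that the estimator of ZHTZ incurs the second term (Proposition 5.1).

For instance, let $s_q=n^{2/3}$, $s_e=n^{1/3}$ and $p=n^4$, and ignore logarithms. The minimax error is $n^{-1/3}$, as if the quantile were known. Statistical query algorithms cannot improve on $n^{-1/6}$, which is the error of the quantile estimate itself. To our knowledge, neither the kurtosis-free rate nor this barrier has appeared before.

Several ingredients come from earlier work. Our first step constrains residual signs on many subsets, as in regression depth (Rousseeuw and Hubert, 1999), multiscale sign tests (Dümbgen and Johns, 2004) and quantile multicalibration (Jung et al., 2023). Its analysis uses Maurey's sampling argument (Pisier, 1981), which also underlies restricted eigenvalue bounds for bounded designs (Rudelson and Vershynin, 2008; Rudelson and Zhou, 2013). Subspace indicators are a known obstruction for the factorial design (Błasiok et al., 2019). Our query bound uses the average correlation method of Feldman et al. (2017), and the minimax term $s_q\lambda^2$ follows the mixture argument used for quadratic functionals (see Verzelen and Gassiat, 2018).

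Related barriers are known for corrupted responses. Chen and d'Orsi (2022) study designs whose linear forms concentrate on few observations, and Diakonikolas et al. (2026) pair an exhaustive search over projections with a query lower bound. Our hard examples are correctly specified and have no corruption.

## 2 Preliminaries

Fix $\tau\in(0,1)$. We observe independent copies of $(Y,X)\in\mathbb R\times\mathbb R^p$ whose conditional $\tau$-quantile and lower ES are
$$
\mathcal Q_\tau(Y\mid X)=X^{\rm T}\beta^*,\qquad \mathcal S_\tau(Y\mid X)=X^{\rm T}\theta^*. \tag{2.1}
$$
Throughout, $p\ge n\ge4$, $\lambda=\sqrt{\log(p)/n}$ and $\|u\|_\Sigma^2=E(X^{\rm T}u)^2$. Put $\varepsilon=Y-X^{\rm T}\beta^*$, $\varepsilon_-=\min(\varepsilon,0)$ and $e=\varepsilon_--E(\varepsilon_-\mid X)$. The check loss is $\rho_\tau(t)=t\{\tau-1(t<0)\}$.

The adjusted response is $Z(\beta)=\min(Y-X^{\rm T}\beta,0)+\tau X^{\rm T}\beta$. Given a quantile estimate $\hat\beta$, ZHTZ compute
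$$
\hat\theta\in\arg\min_\theta\ \frac1{2n}\sum_{i=1}^n\{Z_i(\hat\beta)-\tau X_i^{\rm T}\theta\}^2+\tau\lambda_e\|\theta\|_1. \tag{2.2}
$$
Their first step is the quantile lasso (Belloni and Chernozhukov, 2011),
$$
\hat\beta\in\arg\min_b\ \frac1n\sum_{i=1}^n\rho_\tau(Y_i-X_i^{\rm T}b)+\lambda_q\|b\|_1. \tag{2.3}
$$
The effect of a quantile error $\delta$ is described by the identity
$$
Z(\beta^*+\delta)=\tau X^{\rm T}\theta^*+e-U(\delta), \tag{2.4}
$$
where
$$
U(\delta)=\rho_\tau(\varepsilon-X^{\rm T}\delta)-\rho_\tau(\varepsilon)=\int_0^{X^{\rm T}\delta}\{1(\varepsilon\le t)-\tau\}\,dt .
$$
We write $\bar U(\delta)=E\{U(\delta)\mid X\}$ for the conditional bias.

## 3 Methodology

### 3.1 Proposed method

Let $P_n$ denote the empirical average. For $k\ge1$, let $\mathcal H_k$ consist of the halfspaces
$$
\Big\{x:\sum_{l=1}^k\sigma_lx_{j_l}>z\Big\},\qquad \sigma_l\in\{\pm1\},\quad j_l\in\{1,\dots,p\},\quad z\in\{0,\dots,k\}.
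$$
Indices may repeat, and $|\mathcal H_k|\le(k+1)(2p)^k\le p^{2k}$. Call $b\in\mathbb R^p$ *calibrated* if
$$
\big|P_n[\{1(Y\le X^{\rm T}b)-\tau\}1_A(X)]\big|\le2\lambda\sqrt{kP_n(A)}\quad\text{for all }k\ge1,\ A\in\mathcal H_k. \tag{3.1}
$$
The constraints with $k>n$ hold automatically.

Let $\hat\beta^{\rm c}$ be a calibrated vector whose $\ell_1$-norm is within $1/n$ of the infimum over calibrated vectors. If there is none, set $\hat\beta^{\rm c}=0$. Let $\hat\theta^{\rm c}$ solve (2.2) with $\hat\beta=\hat\beta^{\rm c}$ on a second, independent sample of size $n$. Using $2n$ observations affects only constants. The procedure does not use the sparsities, but its first step is an exhaustive search and is intended as a theoretical benchmark.

### 3.2 Motivations for the proposed method

The following heuristic explains why the fourth moment is special. Suppose that $\|\delta\|_1=R$ and that $X^{\rm T}\delta>t$ on a set of probability $\pi$, where $t\le1$. For bounded covariates, this set is approximated by a halfspace with $k\approx R^2/t^2$ terms, up to logarithms. The residual signs on it are biased by about $t$. Constraint (3.1) then forces $t\pi\lesssim\lambda\sqrt{k\pi}$, that is,
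$$
\pi\lesssim R^2\lambda^2/t^4.
$$
Two powers of $t$ come from the size of the bias and two from the simplicity of the set. A tail of order $t^{-4}$ is just enough to bound $\bar U(\delta)\lesssim(X^{\rm T}\delta)^2$ in $L_2$.

## 4 Theoretical analysis

We impose Conditions 4.1–4.3 of ZHTZ with their kurtosis bound removed. The covariates are rescaled so that their bound equals one.

**Condition 4.1.** The conditional distribution function $F(\cdot\mid X)$ of $\varepsilon$ has a continuous density $f(\cdot\mid X)$. For all $t$,
$$
f(0\mid X)\ge f_l>0,\qquad |f(t\mid X)-f(0\mid X)|\le l_0|t|,\qquad |F(t\mid X)-\tau|\le f_u|t|.
$$
Also, $E(|\varepsilon_-|^k\mid X)\le k!\,\sigma_\varepsilon^2b_\varepsilon^{k-2}/2$ for all integers $k\ge2$.

**Condition 4.2.** We have $\|X\|_\infty\le1$, $\|\beta^*\|_0\le s_q$ and $\|\theta^*\|_0\le s_e$, where $s_q,s_e\ge1$. For some $\phi>0$, $\|u\|_\Sigma\ge\phi\|u_S\|_2$ whenever $|S|\le s=\max(s_q,s_e)$ and $u\in\mathbb C(S)=\{u:\|u_{S^c}\|_1\le3\|u_S\|_1\}$.

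Constants $c,C,C_0$ depend only on $\tau$, the constants in these conditions, and any fixed constants named in the statement. We take $C_0$ sufficiently large.

**Theorem 4.1.** *Assume Conditions 4.1–4.2 and*
$$
n\ge C_0\,s\log(p)\log^3n. \tag{4.1}
$$
*Let $\lambda_e$ be a sufficiently large constant multiple of $\lambda$. With probability at least $1-C/p$,*
$$
\|\hat\theta^{\rm c}-\theta^*\|_\Sigma\le C\{\sqrt{s_e}\,\lambda+s_q\lambda^2(\log n)^{3/2}\}.
$$

Under (4.1) this bound is at most $C\sqrt s\lambda$. Thus the prediction rate of ZHTZ is attainable with neither their kurtosis condition nor their quadratic sample size requirement. The bound is smaller than their rate when $s_e\ll s_q\ll n/\{\log(p)\log^3n\}$.

Our lower bounds use the *factorial design*. Here $p=2^d$, $W$ is uniform on $\mathbb F_2^d$, and
$$
X_\alpha=\chi_\alpha(W)=(-1)^{\alpha\cdot W},\qquad\alpha\in\mathbb F_2^d.
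$$
The intercept is $X_0$, and $\|\cdot\|_\Sigma=\|\cdot\|_2$. Let $\mathcal F(s_q,s_e)$ contain the laws with this design and $|Y|\le3$ that satisfy (2.1) and Conditions 4.1–4.2. We take $\phi\le1$, and take the constants of Condition 4.1 loose enough to admit the densities (5.1) below. This requirement depends only on $\tau$.

**Theorem 4.2.** *Let $s_e\ge2$ and $s\log^2p\le n$, and let $p=2^d\ge s^5$ be sufficiently large. Then*
$$
\inf_{\hat\theta}\sup_{P\in\mathcal F(s_q,s_e)}P\big\{\|\hat\theta-\theta^*\|_\Sigma\ge c(\sqrt{s_e}\,\lambda+s_q\lambda^2)\big\}\ge1/4.
$$

Theorem 4.1 rests on the following tail bound, in which $P_X$ refers to a new covariate vector.

**Proposition 4.1.** *Assume Conditions 4.1–4.2 and (4.1), with $s$ replaced by $s_q$ and no sparsity restriction on $\theta^*$. Put $\eta=s_q\lambda^2\log n$. With probability at least $1-C/p$, the error $\delta=\hat\beta^{\rm c}-\beta^*$ satisfies $\|\delta\|_1\le Cs_q\lambda\sqrt{\log n}$, $\|\delta\|_\Sigma^2\le C\eta$, and*
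$$
P_X(|X^{\rm T}\delta|>t)\le\frac{C\eta^2}{\min(t^2,t^4)}\qquad\text{for all }t>0. \tag{4.2}
$$

No estimator can improve the exponent four.

**Proposition 4.2.** *Fix $r\in[2,\infty)$, put $\omega(r)=\max(1/2,\,1-2/r)$, and suppose that $n\ge C_0s_q^2\log(p)\log^3n$. On the event of Proposition 4.1,*
$$
\|X^{\rm T}(\hat\beta^{\rm c}-\beta^*)\|_{L_r(P_X)}\le Cs_q^{\omega(r)}\lambda(\log n)^{3/4}.
$$
*Conversely, let $p=2^d\ge s_q^5$ be sufficiently large. Every estimator of the quantile function has $L_r$ error at least $cs_q^{\omega(r)}/\sqrt n$, with probability at least $1/4$, under some law in $\mathcal F(s_q,p)$.*

We next turn to efficient procedures. Define
$$
\Psi(N)=\sqrt{\frac{s_e}N}+\min\Big(\frac{\sqrt{s_e}\,s_q}N,\ \sqrt{\frac{s_q}N}\Big).
$$

**Theorem 4.3.** *Assume Conditions 4.1–4.2, (4.1), and $|X^{\rm T}\beta^*|\le B$ for a known constant $B$. Solve (2.3) subject to $\max_i|X_i^{\rm T}b|\le B$, and then solve (2.2) on the same sample. Take $\lambda_q=A_1\lambda$. Take $\lambda_e=A_2(\lambda+s_q\lambda^2)$ if $s_es_q\lambda^2\le1$, and $\lambda_e=A_2\lambda$ otherwise. If $A_1$ and then $A_2$ are chosen sufficiently large, with probability at least $1-C/p$,*
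$$
\|\hat\theta-\theta^*\|_\Sigma\le C\,\Psi(n/\log p).
$$

A *statistical query algorithm* (Kearns, 1998; Feldman et al., 2017) accesses the law through an oracle $\mathrm{VSTAT}(N)$. For a query $\varphi(Y,X)\in[0,1]$ with mean $\mu$, the oracle may return any number within
$$
\max\{1/N,\sqrt{\mu(1-\mu)/N}\}
$$
of $\mu$. Queries may be adaptive and randomized, and computation between them is unrestricted. The model covers moment methods and first-order convex optimization (Feldman, Guzmán and Vempala, 2021). By Bernstein's inequality, $n$ observations answer polynomially many fixed queries with $N\asymp n/\log p$.

**Theorem 4.4.** *Let $s_e\le s_q\le N\le p$ and $p=2^d\ge s_q^5$.*

*(a) There is an algorithm making $O(p^4)$ queries to $\mathrm{VSTAT}(N)$ whose error is at most $C\Psi(N)$ for every law in $\mathcal F(s_q,s_e)$ and every valid oracle.*

*(b) Let $j\ge1$ be an integer. For every algorithm making at most $p^{j/5}/10$ queries, there are a law in $\mathcal F(s_q,s_e)$ and a valid oracle such that, with probability at least $0.45$,*
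$$
\|\hat\theta-\theta^*\|_\Sigma\ge c\,2^{-j}\,\Psi(N).
$$
*The constant $c$ does not depend on $j$.*

A polynomial query budget therefore improves $\Psi(N)$ by at most a constant factor. An improvement by $N^{\epsilon}$ requires $p^{\Omega(\epsilon\log N)}$ queries.

These theorems also locate the range in which the quantile can be treated as known. Take $s_e\le s_q$ within their hypotheses and ignore logarithms. The rate $\sqrt{s_e/n}$ is statistically attainable if and only if $s_q\lesssim\sqrt{ns_e}$. It is attainable with polynomially many queries if and only if $s_q\lesssim\max(\sqrt n,s_e)$. When $s_e\ll s_q$, the scaling $n\gtrsim s_q^2$ used by ZHTZ is thus the query threshold for this property in the absence of a kurtosis bound.

## 5 An example with multi-way interactions

Choose a Lipschitz density $f_0$ supported on $[-3,3]$ that equals a constant $f_*>0$ on $[-2,2]$ and gives mass $\tau$ to $(-\infty,0]$. Let $e_0$ be its ES. Choose Lipschitz functions $g_1$, supported on $[-3/2,-1]\cup[1,2]$, and $g_2$, supported on $[-2,-3/2]$, such that
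$$
\int g_1=\int g_2=0,\qquad\int_{y<0}g_1=-f_*,\qquad\int_{y<0}yg_1=0,\qquad\int yg_2=\tau.
$$
Fix $c_*\in(0,1]$ with $c_*(|g_1|+|g_2|)\le f_*/2$. For $q,h:\mathbb F_2^d\to[-c_*,c_*]$, let $P_{q,h}$ have the factorial design and conditional density
$$
f(y\mid w)=f_0(y)+q(w)g_1(y)+h(w)g_2(y). \tag{5.1}
$$
On $[-1,1]$, the conditional distribution function is $\tau+f_*\{y-q(w)\}$. Integrating $yf(y\mid w)$ up to $q(w)$ therefore gives
$$
\mathcal Q_\tau=q,\qquad\mathcal S_\tau=e_0+h+\kappa q^2,\qquad\kappa=f_*/(2\tau). \tag{5.2}
$$
The vectors $\beta^*$ and $\theta^*$ are the Fourier coefficients of these two functions. Condition 4.1 holds uniformly.

We want $q$ to have many small coefficients and $q^2$ to have a few large ones. Let $m=2^k$ and $K=m4^l$. For a binary $(k+2l)\times d$ matrix $M$ of full row rank, write $Mw=(z,u,v)\in\mathbb F_2^k\times\mathbb F_2^l\times\mathbb F_2^l$. For $a>0$, set
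$$
q_M(w)=a\sqrt{mK}\;1(z=0)\,(-1)^{u\cdot v}. \tag{5.3}
$$
The last factor is a bent function (Rothaus, 1976). We have
$$
1(z=0)=\frac1m\sum_\alpha(-1)^{\alpha\cdot z},\qquad(-1)^{u\cdot v}=2^{-l}\sum_{\alpha,\alpha'}(-1)^{\alpha\cdot\alpha'+\alpha\cdot u+\alpha'\cdot v}.
$$
Hence $q_M$ has $K$ nonzero coefficients, each equal to $\pm a$, indexed by the row space of $M$. Its square $a^2mK\,1(z=0)$ has $m$ nonzero coefficients, including the intercept, each equal to $a^2K$.

Given $s_e\le s_q\le N$, let $m$ be the largest power of two not exceeding $\min(s_e,N/s_q)$. Let $K=m4^l$ be as large as possible subject to $K\le s_q$. If $a\le c_*/\sqrt N$, then $P_{q_M,0}\in\mathcal F(s_q,s_e)$, and
$$
\|\kappa q_M^2\|_{L_2}=\kappa a^2K\sqrt m\ \ge\ c\,(Na^2)\min\Big(\frac{\sqrt{s_e}\,s_q}N,\sqrt{\frac{s_q}N}\Big). \tag{5.4}
$$

**Proposition 5.1.** *Let $N=n/\log p\ge C_0$, $2\le s_e\le s_q\le N/2$ and $a=c_*/\sqrt N$. Under any $P_{q_M,0}$, the following holds with probability at least $1-C/p$, simultaneously for all $\lambda_q,\lambda_e\ge C_0\lambda$. The estimator (2.2)–(2.3) sets every ES slope to zero, and*
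$$
\|\hat\theta-\theta^*\|_\Sigma\ge c\min(\sqrt{s_e}\,s_q\lambda^2,\ \sqrt{s_q}\,\lambda).
$$

Each missed coefficient has order $s_q\lambda^2$. This is far above the usual selection threshold $\lambda$ when $n\ll s_q^2\log p$.

## 6 Discussions

The barrier comes from combining the two steps. On $\mathcal F(s_q,s_e)$, the quantile can be estimated efficiently at the usual $L_2$ rate, and so can the ES when the quantile is known. The expensive task is to find a small subgroup on which the quantile fit is poor.

Theorem 4.4 needs no complexity conjecture, but it concerns statistical query algorithms and does not cover every polynomial-time algorithm. We do not have a reduction from a standard hard problem. We also leave open the factor $(\log n)^{3/2}$ between Theorems 4.1 and 4.2, and the dependence on $\tau$ at extreme levels.

## S1 Proofs of Main Results

### S1.1 Preliminaries

Write $\ell=\log n$ and $\|u\|_n^2=P_n(X^{\rm T}u)^2$. "With high probability" means with probability at least $1-C/p$. We have $\lambda\le1$ wherever the lemmas below are used.

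Condition 4.1 gives $f(t\mid X)\ge f_l/2$ for $|t|\le f_l/(2l_0)$. With $\Delta=X^{\rm T}\delta$, it follows that
$$
|F(t\mid X)-\tau|\ge c_0\min(|t|,1),\qquad c\min(\Delta^2,|\Delta|)\le\bar U(\delta)\le C\min(\Delta^2,|\Delta|). \tag{S.1}
$$
Also $|U(\delta)|\le|\Delta|$. Bernstein's inequality and a union bound give, with high probability,
$$
\|P_n(eX)\|_\infty\le C\lambda. \tag{S.2}
$$
The next three lemmas are proved in Section S2.

**Lemma S1.** *For every sample, every $u$ and every $0<t\le\|u\|_1$, there exist $k\le385\|u\|_1^2\ell/t^2$ and $A\in\mathcal H_k$ such that*
$$
1(x^{\rm T}u>t)\le1_A(x)\le1(x^{\rm T}u>t/2)
$$
*at all sample points and outside a set of $P_X$-probability at most $1/n$.*

**Lemma S2.** *With high probability, for all $u$ and $t>0$,*
$$
P_X(|X^{\rm T}u|>t)\le2P_n(|X^{\rm T}u|>t/2)+C\|u\|_1^2\lambda^2\ell/t^2, \tag{S.3}
$$
$$
\|u\|_\Sigma^2\le8\|u\|_n^2+C\lambda^2\ell^2\|u\|_1^2. \tag{S.4}
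$$
*Both inequalities also hold with the empirical and population quantities exchanged.*

On this event, Condition 4.2 and (4.1) imply that for $u\in\mathbb C(S)$ with $|S|\le s$,
$$
\|u\|_1\le4\phi^{-1}\sqrt{|S|}\,\|u\|_\Sigma,\qquad\|u\|_\Sigma\le4\|u\|_n. \tag{S.5}
$$

**Lemma S3.** *Assume (S.4)–(S.5). Suppose that the responses in (2.2) equal $\tau X_i^{\rm T}\theta^*+\zeta_i+\nu_i$, with $\|P_n(\zeta X)\|_\infty\le\lambda_e/4$, $P_n\nu^2\le D^2$ and $\lambda_e\ge\lambda$. Then*
$$
\|\hat\theta-\theta^*\|_\Sigma\le C(\sqrt{s_e}\lambda_e+D+\ell D^2).
$$

For the lower bounds, put $P_0=P_{0,0}$ and $G_i=\int g_i^2/f_*$. Since $g_1g_2=0$,
$$
E_0\Big[\Big(\frac{dP_{q,h}}{dP_0}-1\Big)\Big(\frac{dP_{q',h'}}{dP_0}-1\Big)\Big]=G_1E(qq')+G_2E(hh'). \tag{S.6}
$$

Suppose that a family of such laws is indexed by the $k$-subsets of a set $\Lambda$, and that (S.6) is bounded in absolute value by $t|S\cap S'|/n$. Let $\bar P$ be the uniform mixture of the $n$-sample laws. The moment generating function of a hypergeometric variable is bounded by that of the corresponding binomial, so
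$$
1+\chi^2(\bar P,P_0^n)\le Ee^{t|S\cap S'|}\le\exp\{k^2(e^t-1)/|\Lambda|\}. \tag{S.7}
$$

We also need a packing. Let $p\ge k^5$ be large. Among the $k$-subsets of the nonzero frequencies, the fraction meeting a given one in more than $k/2$ points is at most $2^k\{k/(p-1)\}^{k/2}\le p^{-k/4}$. Greedy selection gives at least $p^{k/4}$ subsets with pairwise symmetric differences of size at least $k$.

### S1.2 Proof of Theorem 4.1

Condition on the first sample and on the event of Proposition 4.1, which is proved in Section S1.4. Let $P_n$ refer to the second sample, and put $\Delta=X^{\rm T}\delta$.

We have $\|\delta\|_1^2\lambda^2\ell\le C\eta^2$. Lemma S2 therefore shows that, with high probability, $\|\delta\|_n\le C$ and (4.2) holds with $P_n$ in place of $P_X$. Thus $T=\min(\Delta^2,\Delta^4)$ satisfies $P_n(T>x)\le C\eta^2/x$ for all $x>0$. Also $T\le\|\delta\|_1^2\le Cn\eta^2$. Integrating the tail and using (S.1),
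$$
P_n\bar U(\delta)^2\le CP_nT\le C\eta^2+C\int_{\eta^2}^{Cn\eta^2}\frac{\eta^2}x\,dx\le C\eta^2\ell.
$$

In (2.4), take $\nu=-\bar U(\delta)$ and $\zeta=e-U(\delta)+\bar U(\delta)$. Given the second design, the variables $U_i-\bar U_i$ are independent, centered and bounded by $2|\Delta_i|$. Hoeffding's inequality and (S.2) give, with high probability,
$$
\|P_n(\zeta X)\|_\infty\le C\lambda(1+\|\delta\|_n)\le C\lambda.
$$
Apply Lemma S3 with $D=C\eta\sqrt\ell=Cs_q\lambda^2\ell^{3/2}$. Since $\ell D\le C$ by (4.1), the claim follows. ∎

### S1.3 Proof of Theorem 4.2

For each set $S$ of at most $s$ frequencies, fix signs so that $\psi_S=\sum_{\alpha\in S}\pm\chi_\alpha$ satisfies $\|\psi_S\|_\infty\le\sqrt{2s\log(4p)}$. Random signs have this property with probability at least $1/2$, by Hoeffding's inequality and a union bound over the $p$ values of $w$. Put $a=c_1\lambda$ with $c_1$ small. Since $s\log^2p\le n$, the functions $q$ and $h$ below are bounded by $c_*$.

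*Step 1 (the term $\sqrt{s_e}\lambda$).* Take $q=0$ and $h=a\psi_S$, with $S$ in the packing for $k=s_e-1$. The ES vectors are $s_e$-sparse and are separated by at least $a\sqrt k$. By (S.6), each $n$-sample law has Kullback–Leibler divergence at most $G_2c_1^2k\log p$ from $P_0^n$. The packing has log-cardinality at least $(k/4)\log p$. Fano's inequality gives error at least $a\sqrt k/2$ with probability at least $1/4$.

*Step 2 (the term $s_q\lambda^2$).* Let $\Lambda=\{(x,x^3):x\in\mathbb F_{2^{\lfloor d/2\rfloor}}\}$, viewed as a subset of $\mathbb F_2^d$. Then $|\Lambda|\ge\sqrt{p/2}$. Distinct two-element subsets of $\Lambda$ have distinct nonzero sums. Indeed, $x^3+y^3=(x+y)^3+xy(x+y)$, so the sum determines both $x+y$ and $xy$.

For $S\subset\Lambda$ with $|S|=s_q$, take $q=a\psi_S$ and
$$
h=\kappa(s_qa^2-q^2)=-2\kappa\sum_{\{\alpha,\alpha'\}\subset S}q_\alpha q_{\alpha'}\chi_{\alpha+\alpha'},
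$$
where $q_\alpha$ are the Fourier coefficients of $q$. By (5.2), the ES is the constant $e_0+\kappa s_qa^2$.

For two sets with $J=|S\cap S'|$, we have $|E(qq')|\le a^2J$. Distinctness of the pair sums gives $|E(hh')|\le2\kappa^2a^4J^2\le Ca^2J$. Thus (S.7) applies with $e^t\le p^{1/20}$ when $c_1$ is small. Since $s_q^2/|\Lambda|\le\sqrt2p^{-1/10}$, the $\chi^2$-divergence tends to zero as $p\to\infty$. Le Cam's method gives error at least $\kappa s_qa^2/2$ with probability at least $1/4$.

The larger of the two bounds is at least half their sum. ∎

### S1.4 Proof of Proposition 4.1

*Step 1 (concentration).* Let $\mathcal T=\{0\}\cup\{\pm2^{-i}:0\le i\le\log_2n\}$. Given the design, Hoeffding's inequality shows that
$$
\big|P_n[\{1(\varepsilon\le t)-F(t\mid X)\}1_A]\big|\le2\lambda\sqrt{kP_n(A)} \tag{S.8}
$$
fails with probability at most $2p^{-8k}$, for each $t$ and $A\in\mathcal H_k$. With high probability, (S.8) therefore holds for all $k$, $A$ and $t\in\mathcal T$. We work on this event and that of Lemma S2. The case $t=0$ shows that $\beta^*$ is calibrated.

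*Step 2 (tails of a calibrated error).* Put $R=\|\delta\|_1$ and $\xi=R\lambda\sqrt\ell$. For $4/n\le t\le R$, take $k$ and $A$ from Lemma S1 with $u=\delta$. Let $t'$ be the largest element of $\mathcal T$ not exceeding $t/2$, so that $t'\ge\min(t,1)/4$.

At sample points in $A$ we have $X^{\rm T}\delta>t'$, and hence $1(Y\le X^{\rm T}\hat\beta^{\rm c})\ge1(\varepsilon\le t')$. Combining (3.1), (S.8) and (S.1) yields
$$
c_0t'P_n(A)\le4\lambda\sqrt{kP_n(A)}.
$$
Consequently,
$$
P_n(X^{\rm T}\delta>t)\le P_n(A)\le\frac{16k\lambda^2}{c_0^2t'^2}\le\frac{C\xi^2}{\min(t^2,t^4)}.
$$
The negative tail is bounded in the same way, using $-\delta$ and $-t'$. For $t>R$ the tail is zero. For $t\le\min(R,4/n)$ the bound is trivial, because $\xi^2/t^4\ge\lambda^2/t^2\ge n/16$. By (S.3),
$$
P_X(|X^{\rm T}\delta|>t)\le C\xi^2/\min(t^2,t^4)\qquad\text{for all }t>0. \tag{S.9}
$$
Since $R\le\sqrt n\,\xi$, integration gives
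$$
\|\delta\|_\Sigma^2\le\int_0^\infty2t\min(1,C\xi^2t^{-4})\,dt+\int_0^R2t\min(1,C\xi^2t^{-2})\,dt\le C(\xi+\xi^2\ell). \tag{S.10}
$$

*Step 3 (the $\ell_1$ error).* Let $S$ be the support of $\beta^*$. From $\|\hat\beta^{\rm c}\|_1\le\|\beta^*\|_1+1/n$ we obtain $\|\delta_{S^c}\|_1\le\|\delta_S\|_1+1/n$. If $\|\delta_S\|_1\le1/n$, then $R\le3/n$. Otherwise $\delta\in\mathbb C(S)$, and (S.5) and (S.10) give
$$
R^2\le Cs_q(R\lambda\sqrt\ell+R^2\lambda^2\ell^2).
$$
By (4.1), the last term can be absorbed into the left side. In both cases $R\le Cs_q\lambda\sqrt\ell$, so $\xi\le C\eta$. Substitute this into (S.9) and (S.10), noting that $\eta\ell\le1$. ∎

### S1.5 Proof of Proposition 4.2

Here $|X^{\rm T}\delta|\le\bar R=Cs_q\lambda\sqrt\ell\le C$. Hence (4.2) gives
$$
E_X|X^{\rm T}\delta|^r\le\int_0^{\bar R}rt^{r-1}\min(1,C\eta^2t^{-4})\,dt.
$$
This is at most $C\eta^{r/2}$ for $r<4$, $C\eta^2\ell$ for $r=4$, and $C\eta^2\bar R^{r-4}$ for $r>4$. The upper bound follows.

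For the lower bound, take $h=0$ and $q=a\sum_{\alpha\in S}\chi_\alpha$, with $|S|=s_q$ and $a=c_1/\sqrt n$. Since $s_q^2\le n$, we have $|q|\le c_1\le c_*$ for small $c_1$. Letting $S$ range over the packing, Fano's inequality gives $L_2$ error, and hence $L_r$ error, at least $c\sqrt{s_q/n}$.

Next let $S$ be a uniform subset of a subspace $\Lambda$ with $s_q^2\le|\Lambda|<2s_q^2$. By (S.7) with $t=G_1c_1^2$, the mixture is within total variation $1/2$ of $P_0^n$ when $c_1$ is small. The event $W\in\Lambda^\perp$ has probability $1/|\Lambda|$. On it, every alternative has quantile $s_qa$, whereas $P_0$ has quantile zero. Le Cam's method, applied to the $L_r$ norm restricted to this event, gives error at least
$$
\tfrac12s_qa|\Lambda|^{-1/r}\ge cs_q^{1-2/r}/\sqrt n
$$
with probability at least $1/4$. ∎

### S1.6 Proof of Theorem 4.3

Fix $R>0$ and condition on the design. Each $U_i(\delta)$ is a 1-Lipschitz function of $X_i^{\rm T}\delta$ that vanishes at zero. For a weight $v\in\{1,X_1,\dots,X_p\}$, symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) give
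$$
E\sup_{\|\delta\|_1\le R}|P_n[\{U(\delta)-\bar U(\delta)\}v]|\le4R\sqrt{2\log(2p)/n}.
$$
Changing one response changes the supremum by at most $2R/n$. The bounded differences inequality then gives, with high probability,
$$
\max_v\sup_{\|\delta\|_1\le R}|P_n[\{U(\delta)-\bar U(\delta)\}v]|\le C_1R\lambda. \tag{S.11}
$$

Take $A_1\ge2C_1$, and let $S$ be the support of $\beta^*$. Put $\hat\delta=\hat\beta-\beta^*$ and $\delta=\hat\delta\min(1,R/\|\hat\delta\|_1)$. By convexity, $\beta^*+\delta$ is feasible and has objective value no larger than that of $\beta^*$. Since $|X_i^{\rm T}\delta|\le2B$, (S.1) and (S.11) yield
$$
c\|\delta\|_n^2+\lambda_q\|\delta_{S^c}\|_1\le\lambda_qR/2+\lambda_q\|\delta_S\|_1. \tag{S.12}
$$
If $\|\delta\|_1=R$, then $\delta\in\mathbb C(S)$. Inequalities (S.5) and (S.12) then give $R^2\le Cs_q\|\delta\|_n^2\le C_2s_q\lambda_qR$. Choosing $R=2C_2s_q\lambda_q$ excludes this case. Hence $\delta=\hat\delta$ and $\|\hat\delta\|_n^2\le Cs_q\lambda^2$. By (S.1) and (S.11),
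$$
\|P_n\{U(\hat\delta)X\}\|_\infty\le Cs_q\lambda^2,\qquad P_nU(\hat\delta)^2\le Cs_q\lambda^2.
$$

If $s_es_q\lambda^2\le1$, apply Lemma S3 with $\zeta=e-U(\hat\delta)$ and $\nu=0$. Otherwise apply it with $\zeta=e$, $\nu=-U(\hat\delta)$ and $D=C\sqrt{s_q}\lambda$, for which $\ell D\le C$. ∎

### S1.7 Proof of Theorem 4.4

*Step 1 (upper bound).* The set $\mathcal C=\{b:\max_w|X(w)^{\rm T}b|\le3\}$ is known and convex. It contains $\beta^*$ and lies in the Euclidean ball of radius three. For any $b$, we can use $p$ queries to obtain $\hat g(b)$ within $\epsilon=2N^{-1/2}$ of
$$
g(b)=E[\{1(Y\le X^{\rm T}b)-\tau\}X]
$$
in every coordinate.

Run $T=\lceil pN^2\rceil$ projected gradient steps on $\mathcal C$, with directions $v_t=\hat g(b_t)+\epsilon\,{\rm sign}(b_t)$ and step size $(pT)^{-1/2}$. Put $\delta_t=b_t-\beta^*$. Since $\|v_t\|_2\le C\sqrt p$, telescoping $\|\delta_t\|_2^2$ gives
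$$
T^{-1}\sum_tv_t^{\rm T}\delta_t\le C\sqrt{p/T}\le C/N.
$$
By (S.1), $g(b_t)^{\rm T}\delta_t\ge c\|\delta_t\|_2^2$. Also ${\rm sign}(b_t)^{\rm T}\delta_t\ge\|\delta_t\|_1-2\sqrt{s_q}\|\delta_t\|_2$. Therefore
$$
v_t^{\rm T}\delta_t\ge c\|\delta_t\|_2^2-2\epsilon\sqrt{s_q}\|\delta_t\|_2,
$$
and the average iterate $\bar b$ has error $\bar\delta$ with $\|\bar\delta\|_2^2\le Cs_q/N$.

Now query $E\{Z(\bar b)X_\alpha\}/\tau$ for each $\alpha$. These functions are bounded. By (2.4), the answers form a vector $\theta^*+x+y$, where $\|x\|_\infty\le CN^{-1/2}$ and $y$ is the Fourier transform of $-\bar U(\bar\delta)/\tau$. By (S.1) and Parseval's identity, $\|y\|_\infty\le Cs_q/N$ and $\|y\|_2\le C\sqrt{s_q/N}$. Keeping the $s_e$ answers of largest magnitude gives error at most
$$
2\max_{|S|\le2s_e}\|(x+y)_S\|_2\le C\Psi(N).
$$

*Step 2 (random subspaces).* Let $V,V'$ be independent uniform subspaces of $\mathbb F_2^d$ of cardinality $K\le p^{1/5}$. The space $V$ contains at most $K^j$ linearly independent $j$-tuples, and each lies in $V'$ with probability at most $(K/p)^j$. Thus
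$$
P\{\dim(V\cap V')\ge j\}\le(K^2/p)^j.
$$
Fix a unit vector $x\in\mathbb R^p$. Let $\mathcal B$ be the set of subspaces $V$ with $\sum_{\alpha\in V}|x_\alpha|>2^{j/2}$, and put $\pi=P(V\in\mathcal B)$. By the Cauchy–Schwarz inequality,
$$
2^j\pi^2\le\big\|E\{1(V\in\mathcal B)\,1_V\}\big\|_2^2=E\{1(V,V'\in\mathcal B)\,|V\cap V'|\}\le2^{j-1}\pi^2+K(K^2/p)^j.
$$
Hence $\pi^2\le p^{(1-3j)/5}$, and so
$$
\pi\le p^{-j/5}. \tag{S.13}
$$

*Step 3 (one query).* Use the laws $P_{q_M,0}$ of Section 5, with $M$ uniform among matrices of full row rank and
$$
a^2=2^{-j}N^{-1}\min\{c_*^2,\ 1/(2G_1),\ 1/(2G_2)\}.
$$
The row space $V$ of $M$ is uniform. For a query $\varphi$, let $\mu_0$ and $\mu_M$ be its means under $P_0$ and $P_{q_M,0}$. Put $\varphi_\alpha=E_0\{\varphi\,\chi_\alpha(W)g_1(Y)/f_*\}$.

Under $P_0$, the functions $\chi_\alpha g_1/f_*$ are centered and orthogonal, with squared norm $G_1$. Bessel's inequality gives $\sum_\alpha\varphi_\alpha^2\le G_1\mu_0(1-\mu_0)$. Also
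$$
D=|\mu_M-\mu_0|\le a\sum_{\alpha\in V}|\varphi_\alpha|.
$$
By (S.13), except with probability $p^{-j/5}$,
$$
D^2\le\frac{\mu_0(1-\mu_0)}{2N}\le\frac{\mu_M(1-\mu_M)+D}{2N}.
$$
This implies that $D\le1/N$ or $D^2\le\mu_M(1-\mu_M)/N$. In either case, $\mu_0$ is a valid answer under $P_{q_M,0}$.

*Step 4 (adaptive algorithms).* Let the oracle return $\mu_0$ whenever that answer is valid, and the exact mean otherwise. Given the random seed, the run under $P_0$ is a fixed sequence of queries. By Step 3 and a union bound, the run under $P_{q_M,0}$ coincides with it with probability at least $0.9$.

The ES vectors under $P_0$ and $P_{q_M,0}$ are at distance $\varrho=\kappa a^2K\sqrt m$. Suppose that under $P_0$ the error is at least $\varrho/2$ with probability less than $0.45$. Then, averaged over $M$, the error under $P_{q_M,0}$ exceeds $\varrho/2$ with probability at least $0.55-0.1$. Some fixed $M$ has the same property. By (5.4), this proves the bound for the second term of $\Psi(N)$.

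For the first term, repeat Steps 3 and 4 with $P_{0,q_M}$ and with $g_2$ in place of $g_1$. Take $m=1$, and let $K$ be the largest power of four not exceeding $s_e$. The ES vector is supported on $V$, and the separation is $a\sqrt K\ge c2^{-j/2}\sqrt{s_e/N}$. Taking the larger of the two bounds completes the proof. ∎

### S1.8 Proof of Proposition 5.1

We have $P(Y\le0\mid W)=\tau-f_*q_M(W)$, and the coefficients of $q_M$ are at most $\lambda$ in absolute value. With high probability, Hoeffding's inequality gives
$$
\|P_n[\{1(Y\le0)-\tau\}X]\|_\infty\le C\lambda<\lambda_q.
$$
Thus zero is the unique solution of (2.3).

The adjusted response is then $Z=\min(Y,0)$, and $E(Z\mid W)=\tau e_0$ by the choice of $g_1$. With high probability, $\|P_n\{(Z-\tau e_0)X\}\|_\infty\le C\lambda$ and $\max_{\alpha\ne0}|P_nX_\alpha|\le1/2$.

The minimizer of (2.2) among intercept-only vectors has residuals $Z_i-P_nZ+t$ with $|t|\le\lambda_e$. Their empirical inner product with any $X_\alpha$, $\alpha\neq0$, is at most $C\lambda+\lambda_e/2<\lambda_e$ in absolute value. The optimality conditions therefore hold strictly off the intercept, so every solution has zero slopes. The true slopes have norm $\kappa a^2K\sqrt{m-1}$. Since $m\ge2$, the claim follows from (5.4). ∎

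## S2 Proof of Technical Lemmas

### S2.1 Proof of Lemma S1

Put $R=\|u\|_1$ and $k=\lceil384R^2\ell/t^2\rceil$. Draw $j_1,\dots,j_k$ independently with probabilities $|u_j|/R$, and define
$$
x^{\rm T}\tilde u=\frac Rk\sum_{l=1}^k{\rm sign}(u_{j_l})x_{j_l}.
$$
For each $x\in[-1,1]^p$, Hoeffding's inequality gives $P\{|x^{\rm T}(\tilde u-u)|>t/8\}\le2n^{-3}$. By Fubini's theorem, some realization has an exceptional set of $(P_X+P_n)$-measure at most $4n^{-3}<1/n$. This set contains no sample point.

Since $R/k\le t/4$, there is an integer $z\in[0,k]$ with $Rz/k\in[5t/8,7t/8]$. The halfspace $A=\{x:x^{\rm T}\tilde u>Rz/k\}$ has the required properties. ∎

### S2.2 Proof of Lemma S2

Apply Bernstein's inequality with failure probability $2p^{-4k}$ to each $A\in\mathcal H_k$. With high probability, for all $k$ and $A$,
$$
P_X(A)\le2P_n(A)+Ck\lambda^2,\qquad P_n(A)\le2P_X(A)+Ck\lambda^2.
$$
Lemma S1, applied to $u$ and $-u$, gives (S.3) and its reverse for $t\le\|u\|_1$. For larger $t$ the left sides vanish.

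For (S.4), multiply (S.3) by $2t$ and integrate over $[\lambda\|u\|_1,\|u\|_1]$, using $\log(1/\lambda)\le\ell$. The omitted interval contributes at most $\lambda^2\|u\|_1^2$. The reverse inequality follows in the same way. ∎

### S2.3 Proof of Lemma S3

Let $u=\tau(\hat\theta-\theta^*)$, and let $S$ be the support of $\theta^*$. Compare the objective values at $\hat\theta$ and $\theta^*$, and use $D\|u\|_n\le D^2+\|u\|_n^2/4$. This gives
$$
\tfrac14\|u\|_n^2+\tfrac34\lambda_e\|u_{S^c}\|_1\le D^2+\tfrac54\lambda_e\|u_S\|_1.
$$
If $D^2\le\lambda_e\|u_S\|_1$, then $u\in\mathbb C(S)$ and $\|u\|_n^2\le9\lambda_e\|u\|_1$. By (S.5), $\|u\|_\Sigma\le C\sqrt{s_e}\lambda_e$.

Otherwise, $\|u\|_n\le3D$ and $\|u\|_1\le4D^2/\lambda_e$. By (S.4), $\|u\|_\Sigma\le C(D+\ell D^2)$. ∎
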